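# A Short Proof of a Corrected Forecasting Guarantee for Cluster-while-Estimate

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The cluster-while-estimate algorithm alternates between fitting a LASSO regression to each cluster of products and reassigning the products. The main theorem of Baardman, Levin, Perakis, and Singhvi (2017) bounds its in-sample forecasting error for a fixed design and Gaussian noise. We look for a simpler proof of that bound.

**Academic / Practical Relevance:** The theorem cannot be proved at its stated strength, because it is false for every number of clusters greater than one. We give a counterexample and a short proof of a corrected statement.

**Methodology:** When there are several clusters, we compare the fitted model with the forecast that is identically zero. This forecast is available under every clustering, so the estimated clusters never have to be compared with the true ones.

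**Results:** We keep the original assumptions and constants, and measure the coefficients in the norms used by the original proof. With high probability, the squared error is at most the larger of the original bound and $16\|\epsilon\|_2^2$, where $\epsilon$ is the noise vector. The original bound holds unchanged for one cluster, and also whenever it exceeds an explicit multiple of the noise level. A noise term of this order cannot be avoided.

**Managerial Implications:** With several clusters, the zero forecast also satisfies the bound. The case for the method therefore rests on its out-of-sample performance, which our results do not question.

**Key words:** Forecasting, Clusterwise Regression, LASSO, Prediction Error, Counterexample

## 1. Introduction

A new product has no sales history, so firms forecast its sales from comparable past products. Baardman et al. (2017), henceforth BLPS, turn this practice into an algorithm that learns clusters of comparables together with a sparse linear model for each cluster. Their Theorem 1 states that, with probability at least $1-\delta$, the total squared error of one run is at most an explicit quantity $B$, recalled in Section 3.3. All references to BLPS are to the working paper that contains that statement.

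In this paper we show that the statement needs a correction, and that the corrected statement has a proof of a few lines. Throughout, the design is fixed, the noise is Gaussian, and the penalty is the one chosen by BLPS.

### 1.1. Contributions

- **A short proof of the corrected theorem:** With probability at least $1-\delta/2$, every output of the algorithm has squared error at most $\max\{B,16\|\epsilon\|_2^2\}$, and at most $B$ if there is one cluster (Theorem 1). Corollary 1 gives conditions under which the original conclusion follows unchanged.

- **A one-identity proof for converged runs:** The original proof assumes that the coefficients are optimal for the final clusters. With several clusters, this assumption alone gives error at most $B/2+\|\epsilon\|_2^2$, with no probabilistic argument (Theorem 2). If the clusters are also independent of the noise, the error is at most $B/2$ with high probability.

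- **Necessity of the correction:** For every number of clusters $\ell\ge2$, we give a weak-signal instance on which the original bound fails with probability tending to one, under uniform random initialization and any iteration limit $T\ge2$ (Proposition 1). The instance also refutes Theorem 2 of BLPS, on restarts. The coefficient of $\|\epsilon\|_2^2$ in our Theorem 2 is the best one valid for all $\ell$.

### 1.2. Literature Review

Our work draws on three streams of literature.

The first concerns clusterwise regression. The alternating approach goes back to Späth (1979), and the closest work is BLPS itself. We know of no other proof of their guarantee, and of no earlier correction. Lauer (2017) proves generalization bounds for switching regression. These concern the distance from a response to the nearest fitted model, rather than the distance from the forecast to the true mean.

The second concerns the prediction error of the LASSO. Our Lemma 1 and the one-cluster case of Theorem 1 are the textbook argument (Bühlmann and van de Geer 2011), which BLPS also follow. We claim no novelty there. The identity behind Theorem 2 is a standard optimality condition. As an inequality, it is Lemma 1 of Bellec and Tsybakov (2016) with comparison vector zero. What we add is the observation that comparing with zero already gives the constants of BLPS.

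The third concerns the bias of hard cluster assignments, which has been known since Marriott (1975) and Bryant and Williamson (1978). Serov et al. (2026) quantify it for the population optimizer in Gaussian mixtures with weak signal. Our counterexample uses this known mechanism, together with the two-level Gaussian quantizer of Max (1960). We verify that it affects the penalized algorithm from a random start.

## 2. Motivation from Pure Noise

Suppose that the only feature is the constant 1, and that the $n$ noise terms are independent $\mathcal N(0,\sigma^2)$ variables. Over a cluster chosen in advance, the noise has a sum of order at most $\sigma\sqrt n$. This is also the order of the LASSO penalty. Over the cluster $\{i:\epsilon_i>0\}$, however, the sum is about $n\sigma/\sqrt{2\pi}$, which the penalty cannot absorb.

This is the gap in the original proof. Lemma 1 of BLPS is valid for each fixed assignment of products to clusters. Step 3 of the proof of their Theorem 1 applies it to the estimated assignment, which depends on the noise. In our proof of Theorem 1, the corresponding lemma is applied only to the true assignment.

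## 3. Cluster-while-Estimate Model

### 3.1. Linear Model

There are $n$ products, $m$ features, and $\ell$ clusters. The fixed matrix $X\in\mathbb R^{n\times m}$ has rows $x_i^T$ and columns $X_j$, with $\|X_j\|_2^2\le\rho$ for some $\rho>0$. An *assignment* is a matrix $Z\in\{0,1\}^{n\times\ell}$ with exactly one 1 in each row. Let $Z*X$ be the $n\times m\ell$ matrix with entries $z_{ik}x_{ij}$. For $\beta=(\beta_1,\dots,\beta_\ell)\in\mathbb R^{m\ell}$, the $i$th entry of $(Z*X)\beta$ is then $x_i^T\beta_k$, where $k$ is the cluster of product $i$.

Sales are generated from a fixed pair $(Z^*,\beta^*)$ by
$$
y=\mu+\epsilon,\qquad \mu=(Z^**X)\beta^*,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),\quad\sigma>0 .
$$

### 3.2. Estimation

Fix $0<\delta<1$, and define
$$
\lambda=2\sigma\sqrt{2\rho\log\frac{2m\ell}{\delta}},\qquad
\mathcal L(Z,\beta)=\|y-(Z*X)\beta\|_2^2+\lambda\|\beta\|_1 .
$$
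Starting from an assignment $Z^{(0)}$, the algorithm repeats the following steps for $t=1,\dots,T$.

(a) Choose $\beta^{(t)}$ to minimize $\mathcal L(Z^{(t-1)},\cdot)$.

(b) Choose $Z^{(t)}$ to minimize $\mathcal L(\cdot,\beta^{(t)})$. That is, move each product to a cluster whose forecast is nearest to its sales.

(c) If $t=T$ or $Z^{(t)}=Z^{(t-1)}$, return $(\hat Z,\hat\beta)=(Z^{(t)},\beta^{(t)})$.

No step increases the objective, so every output satisfies
$$
\mathcal L(\hat Z,\hat\beta)\le \mathcal L(Z^{(0)},\beta)\quad\text{for all }\beta. \tag{1}
$$
We write $\hat\mu=(\hat Z*X)\hat\beta$ for the forecast and $d=\hat\mu-\mu$ for its error. Thus $y-\hat\mu=\epsilon-d$, and the mean squared forecasting error is $\|d\|_2^2/n$.

### 3.3. The Original Guarantee

After multiplication by $n$, Theorem 1 of BLPS asserts that
$$
\mathbb P\big(\|d\|_2^2\le B\big)\ge1-\delta,\qquad
B=2m\rho\kappa^2\,\mathbb I(\ell>1)+2\lambda\|\beta^*\|_1, \tag{2}
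$$
where $\kappa$ is a norm of $\beta^*$.

The text is not consistent about this norm. Its proof derives $\|\beta^*\|_2$ and concludes with $\|\beta^*\|_1$, which is also used in the discussion, while its statement displays $\|\beta^*\|_\infty$. We let $\kappa$ be any one of
$$
\max_k\|\beta_k^*\|_2\ \le\ \|\beta^*\|_2\ \le\ \|\beta^*\|_1 .
$$
The first choice gives the strongest bound. Section 5.2 shows that the entrywise maximum norm fails for a separate reason. For all three choices, the Cauchy–Schwarz inequality gives
$$
\|\mu\|_2^2\le\kappa^2\sum_{i=1}^n\|x_i\|_2^2\le m\rho\kappa^2. \tag{3}
$$

## 4. Guarantees for Regularized Linear Regression

We begin with the usual bound on the noise for a fixed design.

**LEMMA 1.** *For each fixed assignment $Z$, with probability at least $1-\delta/2$,*
$$
2\,|\epsilon^T(Z*X)\beta|\le\lambda\|\beta\|_1\quad\text{for all }\beta .
$$

**Proof.** By linearity, it suffices that $|\epsilon^Tv|\le\lambda/2$ for each of the $m\ell$ columns $v$ of $Z*X$. Each $\epsilon^Tv$ is a centered normal variable with variance at most $\sigma^2\rho$. A standard normal $N$ satisfies $\mathbb P(|N|>u)\le e^{-u^2/2}$ for $u\ge0$. Hence each column fails with probability at most $e^{-\lambda^2/(8\sigma^2\rho)}=\delta/(2m\ell)$. ∎

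The corrected theorem holds for any initialization, tie-breaking rule, and iteration limit.

**THEOREM 1.** *In the model of Section 3, with probability at least $1-\delta/2$, every output of the cluster-while-estimate algorithm satisfies*
$$
\|d\|_2^2\le\max\big\{B,\ 16\|\epsilon\|_2^2\,\mathbb I(\ell>1)\big\}.
$$

**Proof.** We work on the event of Lemma 1 for $Z=Z^*$. In particular, $2|\epsilon^T\mu|\le\lambda\|\beta^*\|_1$.

(Case $\ell>1$) Taking $\beta=0$ in (1) gives $\|\epsilon-d\|_2^2\le\|\epsilon+\mu\|_2^2$. Expanding and using (3), we obtain
$$
\|d\|_2^2\le2\epsilon^Td+\|\mu\|_2^2+2\epsilon^T\mu\le2\|\epsilon\|_2\|d\|_2+\tfrac12B .
$$
Either $\|d\|_2\le4\|\epsilon\|_2$, or $2\|\epsilon\|_2\|d\|_2\le\frac12\|d\|_2^2$ and hence $\|d\|_2^2\le B$.

(Case $\ell=1$) There is only one assignment, so $\hat Z=Z^{(0)}=Z^*$. Taking $\beta=\beta^*$ in (1) and expanding gives
$$
\|d\|_2^2\le\big(2\epsilon^T\hat\mu-\lambda\|\hat\beta\|_1\big)+\big(\lambda\|\beta^*\|_1-2\epsilon^T\mu\big)\le0+2\lambda\|\beta^*\|_1=B.\qquad∎
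$$

The original proof separates clustering error from estimation error. It bounds the first through the Frobenius norm of $Z^**X-\hat Z*X$, and the second through the correlation of the noise with the estimated design. For $\ell>1$, the proof above needs neither estimate.

The original proof also assumes that $\hat\beta$ minimizes $\mathcal L(\hat Z,\cdot)$. We call any pair with this property *refitted*. Global minimizers are refitted, as are the outputs of runs that stop with $Z^{(t)}=Z^{(t-1)}$. The output of a run cut off at $t=T$ need not be. For refitted pairs the argument is shorter still.

**THEOREM 2.** *In the model of Section 3, let $\ell>1$ and let $(\hat Z,\hat\beta)$ be refitted.*

1. *For every realization of the noise, $\|d\|_2^2\le m\rho\kappa^2+\|\epsilon\|_2^2\le\frac12B+\|\epsilon\|_2^2$.*
2. *If $\hat Z$ is independent of $\epsilon$, then $\|d\|_2^2\le m\rho\kappa^2\le\frac12B$ with probability at least $1-\delta/2$.*

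**Proof.** The function $s\mapsto\mathcal L(\hat Z,s\hat\beta)$ on $s>0$ has derivative zero at $s=1$, so $2\hat\mu^T(y-\hat\mu)=\lambda\|\hat\beta\|_1$. Substituting $y=\mu+\epsilon$ turns this into
$$
\|d\|_2^2=\|\mu\|_2^2+2\epsilon^T\hat\mu-\|\hat\mu\|_2^2-\lambda\|\hat\beta\|_1 .
$$
Part 1 follows from (3) and $2\epsilon^T\hat\mu-\|\hat\mu\|_2^2\le\|\epsilon\|_2^2$. For part 2, condition on $\hat Z$ and use Lemma 1 to get $2\epsilon^T\hat\mu\le\lambda\|\hat\beta\|_1$. ∎

Part 2 is the setting in which the original use of the noise lemma is legitimate, and it gives at most half the original bound.

To recover (2) itself, we define the noise level
$$
V=\sigma^2\Big(n+2\sqrt{n\log(2/\delta)}+2\log(2/\delta)\Big).
$$

**COROLLARY 1.** *The original guarantee (2) holds for every output of the algorithm if $\ell=1$ or $B\ge16V$. When $\ell>1$, it also holds for a refitted pair if $m\rho\kappa^2\ge V$, or if $\hat Z$ is independent of $\epsilon$.*

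**Proof.** Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi_n^2\ge n+2\sqrt{nu}+2u)\le e^{-u}$ for $u>0$. Hence $\|\epsilon\|_2^2\le V$ with probability at least $1-\delta/2$. Combine this with Theorems 1 and 2. ∎

As an illustration, Figure 2 of BLPS uses $m=10$, $\rho=n$, $\sigma=1$, $\|\beta^*\|_1=2$, $\ell\in\{2,10\}$, and $\delta\in\{0.1,0.01\}$. With $\kappa=\|\beta^*\|_1$ we have $B\ge80n$, while $V\le5n$ for $n\ge6$. Their single-run bound is therefore valid at those parameters for all $n\ge6$.

## 5. Counterexamples to the Original Guarantee

### 5.1. Weak Signal

Fix $\ell\ge2$, $\sigma$, and $\delta$. Let $m=1$, $x_i=1$ for all $i$, and $\rho=n$. Fix any $\beta^*$ with positive entries and
$$
b:=\|\beta^*\|_1\le\sigma/100 .
$$
For each $n$, let $Z^*$ be arbitrary. The true clusters may thus be distinct and balanced. Since $\lambda=O(\sqrt n)$, every choice of norm in Section 3.3, including the maximum norm, gives
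$$
B/n\le2b^2+o(1)\le\sigma^2/5000+o(1).
$$

**PROPOSITION 1.** *These instances have the following two properties as $n\to\infty$.*

1. *Let $T\ge2$, and draw the initial labels uniformly, independently of each other and of $\epsilon$. With probability tending to one, the output satisfies $\|d\|_2^2/n\ge\sigma^2/9$, as does every pair whose objective is no larger. In particular, (2) is false.*
2. *For every $c<1$, we can choose $\ell$ and $\beta^*$ so that, with probability tending to one, every global minimizer of $\mathcal L$ satisfies $\|d\|_2^2>B+c\|\epsilon\|_2^2$.*

**Proof.** Every pair $(\hat Z,\hat\beta)$ satisfies
$$
\|d\|_2\ge\|\epsilon\|_2-\|y-\hat\mu\|_2\ge\|\epsilon\|_2-\sqrt{\mathcal L(\hat Z,\hat\beta)}, \tag{4}
$$
and $\|\epsilon\|_2/\sqrt n\to\sigma$ in probability. It is therefore enough to show that the objective becomes small. Steps 1 and 2 do this for the algorithm, and Step 3 does it for global minimizers. We write $o_P(1)$ for terms that tend to zero in probability.

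(Step 1) Let $n_k$ and $\bar y_k$ be the size and average sales of initial cluster $k$, and set $c_k=\bar y_k-\lambda/(2n_k)$. The first fit minimizes $n_k(\bar y_k-\beta_k)^2+\lambda|\beta_k|$, so $\beta_k^{(1)}=c_k$ whenever $c_k>0$.

The initial labels are independent of the noise. Hence, in probability, $n_k/n\to1/\ell$, the average noise in each cluster tends to zero, and $\lambda/n_k\to0$. Every $\mu_i$ lies in $[\min_k\beta_k^*,\,b]$. Thus, with probability tending to one, no cluster is empty and every $c_k$ lies in $(0,2b)$. Given such a nonempty clustering, the $c_k$ are independent and have densities, so they are almost surely distinct.

On this event, let $k_0$ be the cluster with the smallest $c_k$. The assignment $Z^{(1)}$ puts every product with $y_i\le0$ in cluster $k_0$, and it puts no product with $y_i\ge2b$ there.

(Step 2) Let $a=\mathbb E|\epsilon_1|=\sigma\sqrt{2/\pi}$. Define $\gamma_{k_0}=-a$ and $\gamma_k=a$ for $k\ne k_0$. Under $(Z^{(1)},\gamma)$, the absolute residual of product $i$ equals $\big||y_i|-a\big|$ unless $0<y_i<2b$. In that case it is larger by at most $2y_i\le4b$. Since $|y_i-\epsilon_i|\le b$, every absolute residual is at most $\big||\epsilon_i|-a\big|+5b$.

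We have $\mathbb E(|\epsilon_1|-a)^2=\sigma^2(1-2/\pi)$, and the penalty is $\lambda\ell a=o(n)$. The triangle inequality and the law of large numbers give
$$
\sqrt{\mathcal L(Z^{(1)},\gamma)/n}\le\sigma\sqrt{1-2/\pi}+5b+o_P(1)\le0.66\,\sigma+o_P(1).
$$
If the algorithm reaches $t=2$, it minimizes $\mathcal L(Z^{(1)},\cdot)$. If it stops at $t=1$, then $Z^{(1)}=Z^{(0)}$ and it has already done so. In both cases $\mathcal L(\hat Z,\hat\beta)\le\mathcal L(Z^{(1)},\gamma)$. Now (4) yields $\|d\|_2/\sqrt n\ge0.34\,\sigma-o_P(1)$, which proves part 1.

(Step 3) Choose $0<\eta\le1/100$ with $(1-2\eta)^2>c+2\eta^2$. Choose a finite grid $g_1,\dots,g_\ell$, with $\ell\ge2$, that is wide and fine enough for $\mathbb E\min_k(\epsilon_1-g_k)^2\le\eta^2\sigma^2$. Take $b\le\eta\sigma$.

Use the grid points as coefficients, and assign product $i$ to the point nearest to $\epsilon_i$. As in Step 2, this shows that $\sqrt{\min\mathcal L/n}\le2\eta\sigma+o_P(1)$. By (4), every global minimizer has $\|d\|_2^2/n\ge(1-2\eta)^2\sigma^2-o_P(1)$. On the other hand, $(B+c\|\epsilon\|_2^2)/n\le(2\eta^2+c)\sigma^2+o_P(1)$. This proves part 2. ∎

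Part 1 shows that the noise term in Theorem 1 has the right order, although we do not claim that the constant 16 is optimal. Part 2 shows that the coefficient of $\|\epsilon\|_2^2$ in Theorem 2 cannot be lowered uniformly in $\ell$.

Restarting does not help. Theorem 2 of BLPS asserts that $\|d\|_2^2\le4\lambda\|\beta^*\|_1$ with probability at least $(1-\delta)\zeta$, where $\zeta$ is the probability that the restarts find a global minimizer. Keep the run with the smallest objective among $\ell^n$ independent uniform starts. With probability at least $1-1/e$, some run starts at an optimal assignment, so $\zeta\ge1-1/e$. Yet $4\lambda\|\beta^*\|_1=O(\sqrt n)$, so by part 1 the asserted event has probability tending to zero.

### 5.2. The Maximum Norm

With $\kappa=\|\beta^*\|_\infty$, statement (2) fails even for arbitrarily small noise. Take $n=\ell=\rho=2$, $m=40$, and $\delta=1/4$, and let all features equal 1. Put product $i$ in true cluster $i$, with $\beta_1^*=(1,\dots,1)$ and $\beta_2^*=(2,\dots,2)$. Then $\mu=(40,80)$.

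With probability $1/2$, a uniform initialization puts both products in one cluster. As $\sigma\to0$, we have $\lambda\to0$, so this cluster's forecast tends to 60 in probability. The empty cluster forecasts 0. With conditional probability tending to one, neither product moves and the algorithm stops. Its squared error tends to $800$, while $B\to2\cdot40\cdot2\cdot4=640$. The failure probability therefore exceeds $\delta$ for small $\sigma$.

## 6. Conclusion

The single-run guarantee of BLPS is false as stated, because the algorithm can form clusters out of the noise. Taking the maximum of their bound and a noise term repairs it, with their assumptions, their constants, and the norms used in their proof. For several clusters, the repaired theorem follows from one comparison with the zero forecast. These results concern in-sample error only, and they do not bound the error for a new product whose cluster is predicted from its features.
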